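# Local Divergence of the Cautious Projection BFGS Algorithm on Convex Problems, with a Sharp Threshold for Exact Searches in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract** The cautious projection BFGS algorithm of Yuan, Zhao and Yu is intended for objectives without a Lipschitz gradient. Its convergence proof assumes that projected steps decrease the objective. We show that this assumption cannot be dropped, even for convex objectives and starting points arbitrarily close to the minimizer. Let $\alpha>0$ be the tuning exponent, and let the update cutoff be proportional to $\|g_j\|^{-\alpha}$. For convex functions with a locally $\nu$-Hölder gradient and growth of order $q\ge2$ at a unique minimizer, put $\alpha^*=1+1/\nu-2/(q-1)$. If $\alpha<\alpha^*$, then in every dimension $n\ge2$ some such function has runs with Wolfe steps that start arbitrarily close to the minimizer and tend to infinity. If $\alpha>\alpha^*$, $n=2$ and the searches are exact, the algorithm converges locally. For convex functions with quadratic growth at a unique minimizer, a Lipschitz gradient gives local convergence for every $\alpha>0$, in every dimension and with any Wolfe search. When $n\ge2$, a merely continuous gradient guarantees it for no $\alpha$.

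**Key words** cautious BFGS; projection technique; Hölder continuity; local convergence; counterexample

**2020 MR Subject Classification** 90C30; 90C53; 90C25; 65K05

## 1 Introduction

Consider the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

where $f$ has a continuous gradient $g$. Write $g_j=g(x_j)$. The BFGS method searches along $d_j=-H_jg_j$, where $H_j=B_j^{-1}$. From a step $s_j$ and a gradient difference $y_j$ it forms

$$B_{j+1}=B_j-\frac{B_js_js_j^TB_j}{s_j^TB_js_j}+\frac{y_jy_j^T}{y_j^Ts_j}.\tag{1.2}$$

A positive multiple $p_j$ of $d_j$ is a *Wolfe step* if

$$f(x_j+p_j)\le f(x_j)+\zeta_1g_j^Tp_j,\qquad g(x_j+p_j)^Tp_j\ge\zeta_2g_j^Tp_j.\tag{1.3}$$

It is an *exact step* if it minimizes $f$ on the search line.

Powell [2] proved that BFGS with Wolfe steps converges on smooth convex functions with bounded level sets; see also [3]. BFGS-type methods can fail on smooth nonconvex functions [4, 5]. For nonsmooth convex functions, Lewis and Overton [6] found a failure with exact steps. Xie [7] recently found failures with Wolfe steps that start arbitrarily near the minimizer.

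Several safeguards address the nonconvex case. Li and Fukushima [8] skip unsuitable updates, and Yuan et al. [9] replace unsuitable steps by a projection. Yuan, Zhao and Yu [1] combine these devices in the cautious projection BFGS algorithm (CPBFGS), whose tests depend on a tuning exponent $\alpha$.

Theorem 3.6 of [1] asserts that $\liminf\|g_j\|=0$ when $f$ is bounded below, has a bounded initial level set and has a continuous gradient. Its proof also uses Assumption 3.3 of [1], in the form

$$f(x_{j+1})\le f(x_j)+\zeta_1g_j^Tp_j\quad\text{at every projected step}.\tag{1.4}$$

Condition (1.4) concerns the run and cannot be checked beforehand. One might hope to do without it when $f$ is convex, the starting point is good and $\alpha$ is well chosen. We show that the admissible values of $\alpha$ then depend on the modulus of continuity of $g$, the very information that CPBFGS was designed not to need.

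**Our Contributions** Let $f$ be convex, with a locally $\nu$-Hölder gradient and growth of order $q$ at a unique minimizer. Let the update cutoff be proportional to $\|g_j\|^{-\alpha}$, and put

$$\alpha^*(\nu,q)=1+\frac1\nu-\frac2{q-1}.\tag{1.5}$$

⋆ For $\alpha<\alpha^*$, $n\ge2$ and any values of the other parameters, there is a strictly convex example with Wolfe runs that start arbitrarily near the minimizer and tend to infinity (Proposition 3.1 and Theorem 3.4).

⋆ For $n=2$ and exact steps this bound is sharp: $\alpha>\alpha^*$ gives local convergence (Theorem 4.2).

⋆ For $\nu=1$ and $q=2$, every $\alpha>0$ gives local convergence, in every dimension and with arbitrary Wolfe steps (Theorem 4.4). For $n\ge2$, this holds for no $\alpha$ once Lipschitz continuity is weakened to continuity (Corollary 3.5).

The examples satisfy the hypotheses printed in [1, Theorem 3.6], so that statement is false without (1.4). They do not contradict the version that assumes (1.4). Unlike the failures in [4–7], they have objectives that are both convex and continuously differentiable, and the safeguard itself causes the failure. We know of no earlier threshold for the tuning exponent of this algorithm.

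Several tools come from earlier work. The planar conjugacy relation for exact steps is central to Powell [10]. Reduced inverse matrices, as in Lemma 4.3, are a classical device in the theory of exact searches (cf. [11]). Placing bad configurations at shrinking scales around one minimizer also occurs in [7]. Lemma 3.2 is a variant of smooth convex interpolation [12, 13].

## 2 Motivation and Background of the Algorithm

We recall the algorithm of [1] with zero stopping tolerance, and write its update cutoff as $M\|g_j\|^{-\beta}$. The order prescribed in [1] corresponds to $\beta=\alpha$. A constant cutoff, also allowed there, corresponds to $\beta=0$.

**Algorithm 1** (CPBFGS)

**Initialization** Fix $0<\rho<\mu$, $0<\zeta_1<\frac12$, $\zeta_1<\zeta_2<1$, $\alpha>0$, $M>0$ and $\beta\ge0$. Choose $x_0$ and a symmetric positive definite $B_0$.

**While** $g_j\ne0$ **do**

1. Obtain $p_j$ by a line search along $d_j=-H_jg_j$. Put
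$$y_j=g(x_j+p_j)-g_j,\qquad \delta_j=-g_j^Tp_j,\qquad T_j=\frac{\delta_j}{\|p_j\|^2\|g_j\|^\alpha}.$$
2. If $T_j\ge\rho$, take $s_j=p_j$. Otherwise take the projected step
$$s_j=\frac{\mu\|g_j\|^\alpha\|p_j\|^2-\delta_j}{\|y_j\|^2}\,y_j.\tag{2.1}$$
3. Apply (1.2) if
$$\|p_j\|\|g_j\|^\alpha\le\|y_j\|\le M\|g_j\|^{-\beta}\|p_j\|.\tag{2.2}$$
Otherwise keep $B_{j+1}=B_j$.
4. Put $x_{j+1}=x_j+s_j$ and increase $j$.

**End while**

We speak of a *Wolfe run* or an *exact run* according to the steps $p_j$ used. In both cases $y_j^Ts_j>0$, so all $B_j$ are positive definite.

**Assumption 2.1** Let $0<\nu\le1$ and $2\le q\le\infty$. The function $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, with unique minimizer $0$ and $f(0)=0$. Its gradient is $\nu$-Hölder on a neighborhood of $0$. If $q<\infty$, then $f(x)\ge\kappa_0\|x\|^q$ near $0$ for some $\kappa_0>0$.

Denote this class by $\mathcal F_n(\nu,q)$. Put $\theta=1/(q-1)$, with $\theta=0$ for $q=\infty$, so that $\alpha^*=1+1/\nu-2\theta$. We say that CPBFGS *converges locally* on $f$ if, for each $B_0$, all runs starting in some neighborhood of $0$ converge to $0$ or stop there.

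The examples rest on two identities for a projected step:

$$\|s_j\|=\Big(\frac\mu{T_j}-1\Big)\frac{\delta_j}{\|y_j\|},\qquad
\frac{\|y_j\|}{\|p_j\|\|g_j\|^\alpha}=T_j\,\frac{\|y_j\|\|p_j\|}{\delta_j}.\tag{2.3}$$

Suppose that $T_j$ is small and $\|y_j\|$ is comparable to $\delta_j/\|p_j\|$. Then the step has length of order $\|p_j\|/T_j$, and the update is skipped. The matrix that produced a bad direction is therefore still in use at the next point.

We also use the conjugacy relation. If $p_j$ is exact, $s_j=p_j$ and the matrix is updated, then $H_{j+1}y_j=p_j$ gives

$$d_{j+1}^Ty_j=-g_{j+1}^Tp_j=0.\tag{2.4}$$

In the plane this determines the next search line.

## 3 Local Divergence of CPBFGS

For $r>1$ define the strictly convex $C^1$ function

$$\varphi_r(x)=\begin{cases}\|x\|^r/r,&\|x\|\le1,\\ \|x\|^2/2+1/r-1/2,&\|x\|\ge1.\end{cases}$$

A radial example rules out small exponents.

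**Proposition 3.1** Let $n\ge1$, $2<q<\infty$, $0<\alpha\le1-\theta$ and $B_0=I$. For small $\varepsilon>0$, every Wolfe or exact run on $f=\varepsilon\varphi_q\in\mathcal F_n(1,q)$ with $x_0\ne0$ satisfies $\|x_{j+1}\|\ge2\|x_j\|$ for all $j$.

**Proof** Suppose that $B_j=I$. Then $p_j=-\lambda x_j$, and $0<\lambda<2$ because $f(x_j+p_j)<f(x_j)$. Hence
$$\|y_j\|\le2\|g_j\|=2\delta_j/\|p_j\|.$$
We have $\|g(x)\|=\varepsilon\min\{\|x\|^{q-1},\|x\|\}$, so $\|g(sx)\|\ge s^{q-1}\|g(x)\|$ for $0\le s\le1$. The second condition in (1.3), which exact steps also satisfy, gives $\lambda\ge\lambda_0:=1-\zeta_2^\theta$. Since $(q-1)(1-\alpha)\ge1$,
$$T_j\le\frac{\|g_j\|^{1-\alpha}}{\lambda_0\|x_j\|}\le\frac{\varepsilon^{1-\alpha}}{\lambda_0}.$$
For small $\varepsilon$ the step is projected. By (2.3), the update is skipped and
$$\|s_j\|\ge(\mu/T_j-1)\lambda_0\|x_j\|/2\ge3\|x_j\|.$$
The result follows by induction. □

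For larger exponents the algorithm must first be led to build a bad matrix. We will prescribe triples $(x,g,v)$ consisting of a point, a gradient and a value. For triples $Z=(x,g,v)$ and $Z'=(x',g',v')$ put
$$\Gamma(Z,Z')=v-v'-g'^T(x-x').$$
Call them *compatible* if

$$\min\{\Gamma(Z,Z'),\Gamma(Z',Z)\}>\frac1\nu\max\{\|g\|,\|g'\|\}^{1/\nu-1}\|g-g'\|^2.\tag{3.1}$$

Let $O=(0,0,0)$.

**Lemma 3.2** Let $0<\nu\le1$ and $2\le q<\infty$. Suppose that $Z_i=(x_i,g_i,v_i)\to O$, that $O,Z_1,Z_2,\dots$ are pairwise compatible, and that

$$\|x_i\|,\|g_i\|\le\frac1{2q},\qquad v_i>\|g_i\|^{1+1/\nu}+\big(\|x_i\|+\|g_i\|^{1/\nu}\big)^q.\tag{3.2}$$

Then some strictly convex $f\in\mathcal F_n(\nu,q)$ satisfies $f(x_i)=v_i$ and $\nabla f(x_i)=g_i$ for all $i$, and $\nabla f(x)=x/2$ for $\|x\|\ge2$.

**Proof** Put $k=\varphi_{1+\nu}$ and
$$w_i=\|g_i\|^{1/\nu-1}g_i,\qquad z_i=x_i-w_i,\qquad h_i=v_i-k(w_i).$$
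Then $\nabla k(w_i)=g_i$, and (3.2) gives $h_i>\varphi_q(z_i)$. For $i\ne l$, convexity of $k$ yields
$$h_l-h_i-g_i^T(z_l-z_i)\ge\Gamma(Z_l,Z_i)-(g_l-g_i)^T(w_l-w_i)>0.$$
The last inequality follows from (3.1), since the Jacobian of $g\mapsto\|g\|^{1/\nu-1}g$ has norm $\nu^{-1}\|g\|^{1/\nu-1}$. The same computation with $O$ gives $h_i-g_i^Tz_i<0$.

Since $(z_l,h_l)\to(0,0)$, these gaps have a positive infimum for each fixed $i$. We can therefore choose positive $\varepsilon_i\to0$, with $\varepsilon_i\le1/(8q)$, such that
$$\psi_i(z)=h_i+g_i^T(z-z_i)+\varepsilon_i\|z-z_i\|^2$$
satisfies $\psi_i(0)<0$ and $\psi_i(z_l)<h_l$ for $l\ne i$. For $\|z\|\ge1$ we also have $\psi_i(z)\le\|z\|^2/q\le\varphi_q(z)$.

Let $h=\sup\{\varphi_q,\psi_1,\psi_2,\dots\}$. The supremum is attained everywhere, because $\psi_i\to0$ pointwise, $\varphi_q>0$ off the origin, and $\psi_i(0)<0$. Thus $h$ is strictly convex. Moreover $h(0)=0$, $h(z_i)=h_i$, $g_i\in\partial h(z_i)$, and $h=\varphi_q$ for $\|z\|\ge1$. Define
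$$f(x)=\min_z\{h(z)+k(x-z)\}.$$
This function is strictly convex, since $h$ and $k$ are. Also $f(0)=0$, and $h,k\ge\varphi_q$ gives $f(x)\ge\varphi_q(x/2)$.

If $z$ attains the minimum at $x$, then for all $u$,
$$f(x+u)-f(x)-\nabla k(x-z)^Tu\le C(\|u\|^{1+\nu}+\|u\|^2).$$
By convexity, $f$ is differentiable with $\nabla f(x)=\nabla k(x-z)$. The left side is then a nonnegative convex function of $u$. The norm of its gradient at $u$ is at most its supremum on the ball of radius $2\|u\|$, divided by $\|u\|$. Hence $\nabla f$ is $\nu$-Hölder on bounded sets.

Finally, $z$ attains the minimum whenever $\nabla k(x-z)\in\partial h(z)$. This holds for $(x,z)=(x_i,z_i)$, and for $z=x/2$ when $\|x\|\ge2$. The remaining assertions follow. □

**Lemma 3.3** Let $f$ be convex and $C^1$, with $g(x)=x/2$ for $\|x\|\ge2$. There is $K$ such that every exact run with $\|x_0\|\ge K$ and any $B_0$ is a Wolfe run and satisfies $\|x_j\|\to\infty$.

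**Proof** The closed ball of radius $2$ is a sublevel set of $f$. Consider an iteration at a point $x$ of large norm, and omit its index.

**Case (i)** The search line misses the ball. Then $y=p/2$, $x^Tp=-\|p\|^2$, $\delta=\|p\|^2/2$ and $f(x)-f(x+p)=\delta/2$.

**Case (ii)** The search line meets the ball. Then $x+p$ lies in the ball. Uniformly in the direction, $p=-x+O(1)$, $y=-x/2+O(1)$, $\delta=\|x\|^2/2+O(\|x\|)$ and $f(x)-f(x+p)=\|x\|^2/4+O(1)$.

In both cases (1.3) holds for large $\|x\|$, since $\zeta_1<1/2$. Also $\delta\le\|p\|^2$ and $\|y\|\le\|p\|$, so the step is projected and the update is skipped.

In Case (ii), (2.1) gives $\|s\|\ge3\|x\|$. In Case (i), $s=\lambda p$ with $\lambda=2\mu\|g\|^\alpha-1\ge3$. Thus, in both cases,
$$\|x+s\|^2\ge(1+3c^2)\|x\|^2,$$
where $c$ is the cosine of the angle between $-g$ and $d$. The matrix never changes, so $c$ stays bounded away from zero. □

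We now prove the main lower bound.

**Theorem 3.4** Let $n\ge2$, $0<\nu\le1$, $2\le q<\infty$ and
$$1-\theta<\alpha<\alpha^*(\nu,q).$$
Fix any values of the other parameters, with $\beta>0$ if $q=2$. There are a strictly convex $f\in\mathcal F_n(\nu,q)$ and points $x^{(k)}\to0$ with the following property. For each $k$ and all $(x_0,B_0)$ in a neighborhood of $(x^{(k)},I)$, the exact run is a Wolfe run, and
$$\|x_j\|\to\infty,\qquad\|g_j\|\to\infty.$$

**Proof** All prescribed points and gradients lie in one coordinate plane. With $B_0=I$, the matrices leave this plane invariant along the prescribed run, so we write only two coordinates.

The run has two phases. In the first, gradients of alternating sizes make the search direction almost orthogonal to the gradient. In the second, the matrix is frozen and projected steps carry the iterate outward.

**Step 1. Exponents.** Choose $\sigma<q-1$ so close to $q-1$ that $b=1+\sigma(\alpha-1)$ satisfies
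$$0<b<\sigma/\nu-1,\qquad\sigma(1+\beta)>1.$$
At $\sigma=q-1$ these inequalities follow from the hypotheses. For an integer $N\ge2$ and $0<\eta<\min\{1,\alpha\}$, put
$$t=\frac{N+\alpha-1-\eta}{b},\qquad\omega=\sigma-\frac1t,\qquad A=1+\frac{N-\eta}{t}.$$
Then $t(1+\omega(\alpha-1))=N-\eta$. As $N\to\infty$, we have $N/t\to b$ and $\omega\to\sigma$, uniformly in $\eta$. Fix $N$ so large that

$$t(\omega/\nu-1)>N,\qquad\omega(1+\beta)>1.\tag{3.3}$$

In particular $\omega>\nu$.

For each $i\ge0$, the expression $\eta A^i-N$ is a rational function of $\eta$ that is nonzero at $\eta=0$. Fix $\eta$ outside the countably many zeros of these functions, and put

$$t_i=\frac{t(N-\eta A^i)}{N-\eta}.\tag{3.4}$$

Then $t_0=t$ and $t_{i+1}=t_i-\eta A^i$. No $t_i$ vanishes, so there is $L\ge1$ with $t_0>\dots>t_{L-1}>0>t_L$.

Let $m\downarrow0$ and $R=m^t$. Below, the constants in $O(\cdot)$, $\asymp$ and $\gtrsim$ are independent of $m$, and all inequalities are for small $m$.

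**Step 2. The first phase.** Put $J=2N-1$ and
$$a_j=\begin{cases}20^{-j}R^\sigma,&j\text{ even},\\20^{-j}R^\omega,&j\text{ odd},\end{cases}\quad(0\le j\le J),\qquad a_{J+1}=a_J.$$
Note that $R^\omega=R^\sigma/m$. Define $\tau_0,\dots,\tau_{J+1}$, with differences $\Delta_j=\tau_{j+1}-\tau_j$, by

$$\tau_0=1,\qquad\tau_1=-1,\qquad\Delta_{j+1}=\frac{a_j}{a_{j+1}-a_j}\Delta_j\quad(0\le j<J).\tag{3.5}$$

The ratio $\Delta_{j+1}/\Delta_j$ is $20m(1+o(1))$ for even $j$ and $-1+o(1)$ for odd $j$. Hence $|\Delta_j|\asymp m^{\lceil j/2\rceil}$, and $\tau_j=-1+O(m)$ for $j\ge1$. Furthermore,

$$\begin{gathered}\sum_{i=j}^J|\Delta_i|\le3|\Delta_j|,\qquad a_i|\Delta_i|\le2a_j|\Delta_j|\quad(j\le i\le J),\\ \max\{a_j,a_{j+1}\}|\Delta_{j+1}|\le2a_j|\Delta_j|\quad(j<J).\end{gathered}\tag{3.6}$$

With $\ell_j=20^{-j}R$, define
$$g_j=a_j(-\tau_j,1)\quad(j\le J+1),\qquad p_j=-\operatorname{sgn}(\Delta_j)\,\ell_j(1,\tau_{j+1})\quad(j\le J).$$
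Then

$$g_l^Tp_j=\operatorname{sgn}(\Delta_j)\,\ell_ja_l(\tau_l-\tau_{j+1}).\tag{3.7}$$

In particular $g_{j+1}^Tp_j=0$ and $\delta_j=\ell_ja_j|\Delta_j|$. Put
$$x_0=(0,20^{J+2}R),\quad x_{j+1}=x_j+p_j,\qquad v_0=3R^{1+\sigma},\quad v_{j+1}=v_j-\delta_j/2.$$
The triples $Z_j=(x_j,g_j,v_j)$, $0\le j\le J+1$, form the first cluster. Here $x_{J+1}$ will only be a trial point. From $\delta_0=2R^{1+\sigma}$, (3.6) and $\|x_j-x_0\|\le2R$, we get

$$R^{1+\sigma}\le v_j\le3R^{1+\sigma},\qquad g_j^Tx_j\ge2v_j.\tag{3.8}$$

Consider the exact run from $(x_0,I)$ on any strictly convex $C^1$ function with these data. For the prescribed steps, $T_j\asymp a_j^{1-\alpha}|\Delta_j|/R$, that is,
$$T_{2i}\asymp m^{\,i-N+1+\eta-\alpha},\qquad T_{2i-1}\asymp m^{\,i-N+\eta}.$$
Thus $T_j\to\infty$ for $j<J$, while $T_J\asymp m^\eta$.

For $j<J$, the lower test in (2.2) holds strictly because $\|y_j\|\ge\delta_j/\|p_j\|$. The upper test holds strictly because, by (3.3),
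$$\|y_j\|\|g_j\|^\beta/\|p_j\|=O(R^{\omega(1+\beta)-1})\to0.$$

The vector $p_0$ is a positive multiple of $-g_0$. For $j<J$, (3.5) and (3.7) show that $p_{j+1}$ is a descent direction orthogonal to $g_{j+1}-g_j$. By (2.4) and induction, the run visits $x_0,\dots,x_J$, and its exact step at $x_J$ is $p_J$.

At $x_J$ we have $y_J=(-a_J\Delta_J,0)$, so $\|y_J\|\asymp\delta_J/\|p_J\|$. By (2.3), the algorithm keeps $H_J$ and takes a horizontal projected step of length $\asymp m^{t-\eta}=m^{t_1}$.

**Step 3. The second phase.** Call the subsequent iterates $X_1,X_2,\dots$. Suppose that $1\le i<L$, that the inverse matrix is still $H_J$, and that
$$X_i=(e_iR_i,z),\qquad e_i\in\{-1,1\},\qquad R_i\asymp m^{t_i},$$
where $z=O(R)$ is the second coordinate of $x_J$. Put
$$P_i=e_iR_i\,p_J/\ell_J,\qquad G_i=e_iR_i^\omega(-\tau_J,1),\qquad G_i'=e_iR_i^\omega(-\tau_{J+1},1).$$
Then $G_i'^TP_i=0$, and $\hat\delta_i:=-G_i^TP_i=R_i^{1+\omega}|\Delta_J|$. Prescribe a new cluster of two triples,

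$$\big(X_i,\ G_i,\ \tfrac13R_i^{1+\omega}\big),\qquad\big(X_i+P_i,\ G_i',\ \tfrac13R_i^{1+\omega}-\tfrac12\hat\delta_i\big).\tag{3.9}$$

Since $G_i$ is a positive multiple of $e_ig_J$, the direction $-H_JG_i$ is a positive multiple of $P_i$. The exact step is therefore $P_i$. Its gradient difference is horizontal and has norm $\asymp\hat\delta_i/\|P_i\|$. By (3.4), its test ratio satisfies
$$T\asymp m^NR_i^{-(1+\omega(\alpha-1))}\asymp m^{N-t_i(N-\eta)/t}=m^{\eta A^i}.$$
By (2.3), the matrix is again kept, and the projected step is horizontal with length $\asymp m^{t_{i+1}}$. This length is of larger order than $R_i$, so the induction continues. It ends with

$$\|X_L\|\asymp m^{t_L}\to\infty.\tag{3.10}$$

Nothing is prescribed at $X_L$.

**Step 4. Compatibility in the first cluster.** We claim that

$$g_l^Tp_j\ge-\delta_j/4\qquad(0\le j<l\le J+1).\tag{3.11}$$

For $l=j+1$ the left side is zero. If $j\le J-2$ and $l\ge j+2$, then $a_l\le\max\{a_j,a_{j+1}\}/400$. Hence (3.6) and (3.7) give
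$$|g_l^Tp_j|\le3\ell_ja_l|\Delta_{j+1}|\le6\delta_j/400.$$
The remaining case is $j=J-1$, $l=J+1$. There (3.7) is positive, because $\Delta_{J-1}$ and $\Delta_J$ have the same sign. This proves (3.11).

For $k<l$ it follows that
$$\Gamma(Z_k,Z_l)=\sum_{j=k}^{l-1}\big(\delta_j/2+g_l^Tp_j\big)\ge\delta_k/4.$$
For $j>k$, (3.6) and (3.7) give $\delta_j/2+|g_k^Tp_j|\le4\cdot20^{k-j}\delta_k$. Therefore
$$\Gamma(Z_l,Z_k)=\frac{\delta_k}2-\sum_{j=k+1}^{l-1}\big(\delta_j/2+g_k^Tp_j\big)\ge\Big(\frac12-\frac4{19}\Big)\delta_k\ge\frac{\delta_k}4.$$
By (3.8), both gaps between $Z_j$ and $O$ are at least $R^{1+\sigma}$.

All these gaps are $\gtrsim R^{1+\omega}m^N$. The right side of (3.1) is $O(R^{\omega+\omega/\nu})$, which is of smaller order by (3.3). Thus $O,Z_0,\dots,Z_{J+1}$ are pairwise compatible.

**Step 5. Compatibility of the other clusters.** Both gaps between the two triples in (3.9) equal $\hat\delta_i/2\asymp R_i^{1+\omega}m^N$. The right side of (3.1) is $O(R_i^{\omega+\omega/\nu}m^{2N})$, which is of smaller order.

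Let $Z=(x,g,v)$ be either triple in (3.9). Then
$$\|x\|\asymp R_i,\qquad g^Tx=(1+o(1))R_i^{1+\omega},\qquad v=(\tfrac13+o(1))R_i^{1+\omega}.$$
Let $Z'$ be $O$ or a triple of an earlier cluster. Its point, gradient and value are $o(R_i)$, $o(R_i^\omega)$ and $o(R_i^{1+\omega})$, respectively. Hence
$$\Gamma(Z,Z')=(\tfrac13+o(1))R_i^{1+\omega},\qquad\Gamma(Z',Z)=(\tfrac23+o(1))R_i^{1+\omega}.$$
These dominate $R_i^{\omega+\omega/\nu}$, so (3.1) holds.

Every prescribed triple tends to $O$ as $m\to0$, and satisfies
$$v\gtrsim\|x\|^{1+\sigma},\qquad\|g\|^{1/\nu}=o(\|x\|),\qquad\|g\|^{1+1/\nu}=o(v).$$
Since $1+\sigma<q$, condition (3.2) holds as well.

**Step 6. One function for all scales.** Choose $m_1>m_2>\dots\to0$ successively. The finitely many triples already chosen are compatible with $O$, and compatibility is an open condition. They are therefore compatible with all triples belonging to a small enough next value $m_k$. Lemma 3.2 gives one function $f$ interpolating all the data.

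Let $x^{(k)}$ be the starting point belonging to $m_k$. By (3.10), for all large $k$ its run reaches a point of norm greater than the constant $K$ of Lemma 3.3. Discard the other values of $k$. Before that point, each exact trial step lowers $f$ by half of its predicted decrease $\delta$, so it is a Wolfe step. Lemma 3.3 covers the rest of the run, and $g(x)=x/2$ gives $\|g_j\|\to\infty$.

Finally, exact steps on a coercive strictly convex function depend continuously on the point and the direction. In the finite part of the run above, every test is decided by a strict inequality, and (1.3) holds strictly. All nearby pairs $(x_0,B_0)$ therefore also reach $\{\|x\|>K\}$ by Wolfe steps, and Lemma 3.3 applies to them. □

**Corollary 3.5** Let $n\ge2$ and $\beta>0$.

1) If $0<\alpha<\alpha^*(\nu,q)$, where $2\le q\le\infty$, then local convergence fails on some strictly convex $f\in\mathcal F_n(\nu,q)$, both for Wolfe runs and for exact runs.

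2) For every $\alpha>0$ and all values of the other parameters, it fails on some strictly convex $C^1$ function with quadratic growth.

**Proof** For $q<\infty$, combine Proposition 3.1 and Theorem 3.4. For $q=\infty$, use a large finite growth order. For 2), take $q=2$ and $\nu<1/(1+\alpha)$. □

**Remark 1** Each divergent run has $\inf_j\|g_j\|>0$, so it also diverges under every small enough positive stopping tolerance. For $\alpha=1$ and $\beta>0$, failure already occurs with a Lipschitz gradient and quartic growth, since $\alpha^*(1,4)=4/3$.

## 4 Local Convergence of CPBFGS

In this section, $C$ denotes positive constants that may depend on $f$, $B_0$ and the parameters. They do not depend on the starting point, the iteration or the choice of steps. For $f\in\mathcal F_n(\nu,q)$, the sublevel sets are compact and shrink to $\{0\}$ as the level tends to zero.

**Lemma 4.1** Let $f\in\mathcal F_n(\nu,q)$. For all $x,x'$ in a small enough sublevel set,

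$$\|g(x')-g(x)\|^{1+1/\nu}\le C\big(f(x')-f(x)-g(x)^T(x'-x)\big),\tag{4.1}$$

$$\|x'-x\|\le C\|g(x)\|^\theta\quad\text{if }f(x')\le f(x).\tag{4.2}$$

**Proof** Suppose that $y=g(x')-g(x)\neq0$, and let $L_0$ be a local Hölder constant of $g$. Consider the point $x'-(\|y\|/L_0)^{1/\nu}y/\|y\|$, which is also near $0$. Bound $f$ there from below by its tangent plane at $x$, and from above by the Hölder Taylor estimate at $x'$. Comparing the bounds gives (4.1).

For $q=\infty$, (4.2) follows from boundedness. Otherwise,
$$f(x)\le g(x)^Tx\le C\|g(x)\|f(x)^{1/q},$$
so $\|x\|+\|x'\|\le Cf(x)^{1/q}\le C\|g(x)\|^\theta$. □

The next theorem shows that (1.5) is sharp for exact searches in the plane.

**Theorem 4.2** Let $f\in\mathcal F_2(\nu,q)$, $\alpha>\alpha^*(\nu,q)$ and $\beta\ge0$. Then CPBFGS with exact steps converges locally on $f$. For each $B_0$, runs starting close enough to $0$ take no projected step.

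**Proof** First consider the process with the projection switched off, so that $s_j=p_j$, and with any pattern of updates and skips. Let it start in a small sublevel set, and consider indices with $g_j\ne0$. Put
$$c_j=\frac{\delta_j}{\|g_j\|\|p_j\|},\qquad e=\frac1\nu-\theta\ge0.$$
Exactness gives $p_j\perp g_{j+1}$, so
$$c_j=\frac{|\det(g_j,g_{j+1})|}{\|g_j\|\|g_{j+1}\|}.$$
After an update, $d_{j+1}\perp y_j$ by (2.4). After a skip, $d_{j+1}\perp g_j$, since $g_{j+1}^TH_jg_j=0$. Consequently,

$$c_{j+1}=\begin{cases}c_j\|g_j\|/\|y_j\|,&\text{after an update},\\c_j,&\text{after a skip}.\end{cases}\tag{4.3}$$

Let $\varepsilon=4^{-e}/2$. Call step $j$ *large* if $\|y_j\|\ge\varepsilon\|g_j\|$, and *small* otherwise. Call index $j$ *regular* if $j=0$, or if step $j-1$ is large or makes an update. We prove by induction that, for a constant $\kappa>0$,

$$c_j\ge\kappa\|g_j\|^e\ \text{ for regular }j,\qquad c_j\ge2^{-e}\kappa\|g_j\|^e\ \text{ for all }j.\tag{4.4}$$

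For $j=0$ this holds with $\kappa$ small in terms of $B_0$. For $j\ge1$ there are three cases.

**Case (i)** Step $j-1$ is large. By (4.1) and descent,
$$\|y_{j-1}\|^{1+1/\nu}\le C\delta_{j-1}=Cc_{j-1}\|g_{j-1}\|\|p_{j-1}\|.$$
Both $\|g_{j-1}\|$ and $\|g_j\|$ are at most $C\|y_{j-1}\|$. Hence (4.2) and (4.3) give
$$c_j\ge\frac{\varepsilon c_{j-1}\|g_{j-1}\|}{\|y_{j-1}\|}\ge\frac{\|y_{j-1}\|^{1/\nu}}{C\|g_{j-1}\|^\theta}\ge\frac{\|g_j\|^e}{C}.$$
This estimate does not use the induction hypothesis, and we fix $\kappa\le1/C$.

**Case (ii)** Step $j-1$ is small and makes an update. Then $\|g_j\|\le2\|g_{j-1}\|$, and
$$c_j\ge c_{j-1}/\varepsilon\ge4^{-e}\kappa\|g_j\|^e/\varepsilon\ge\kappa\|g_j\|^e.$$

**Case (iii)** Index $j$ is not regular. Let $i$ be the last regular index before $j$. Steps $i,\dots,j-1$ are small skips, so $c_j=c_i$.

For $i\le l\le j-2$, both $g_l$ and $g_{l+2}$ are orthogonal to $p_{l+1}$. Thus $g_{l+2}=\lambda g_l$. A small step turns the gradient by less than $\pi/6$, so $\lambda>0$. Convexity gives
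$$0\le(g_{l+2}-g_l)^T(p_l+p_{l+1})=(1-\lambda)\delta_l,$$
so $\lambda\le1$. Therefore $\|g_j\|\le\max\{\|g_i\|,\|g_{i+1}\|\}\le2\|g_i\|$. This completes the proof of (4.4).

By (4.2) and (4.4),
$$T_j=\frac{c_j\|g_j\|^{1-\alpha}}{\|p_j\|}\ge C^{-1}\|g_j\|^{\alpha^*-\alpha}.$$
This exceeds $\rho$ throughout a small enough sublevel set. By induction, a CPBFGS run starting there never projects.

Finally, (4.1) with $x=x_{j+1}$ and $x'=x_j$ gives
$$f(x_j)-f(x_{j+1})\ge C^{-1}\|y_j\|^{1+1/\nu}\ge C^{-1}(c_j\|g_j\|)^{1+1/\nu}.$$
Together with (4.4), this forces $g_j\to0$ on an infinite run. Then $f(x_j)\le g_j^Tx_j\to0$, and so $x_j\to0$. □

**Remark 2** The condition $\alpha>\alpha^*$ was used only to keep the projection inactive. With the projection switched off, exact planar runs converge locally for every $\alpha$. The projection is thus the cause of the planar failures in Section 3.

For arbitrary dimensions and inexact steps we need a substitute for (4.3). Put
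$$Q_j=g_j^TH_jg_j,\qquad D_j=\frac{d_j}{Q_j}=\frac{p_j}{\delta_j}.$$

**Lemma 4.3** Suppose that iterations $0,\dots,j$ use Wolfe steps, have $s_i=p_i$, and apply (1.2). If $g_{j+1}\ne0$, then

$$\|D_{j+1}-D_j\|^2\le\frac1{Q_{j+1}}\Big(\|H_0\|+\sum_{i=0}^j y_i^Tp_i\,\|D_i\|^2\Big).\tag{4.5}$$

**Proof** Define the positive semidefinite matrices
$$\widehat H_j=H_j-\frac{d_jd_j^T}{Q_j},\qquad E_j=\widehat H_j+(y_j^Tp_j)D_jD_j^T,$$
and put
$$W=I-\frac{g_{j+1}p_j^T}{y_j^Tp_j},\qquad\lambda=\frac{y_j^Tp_j}{\delta_j}>0.$$
We have $\widehat H_jg_j=0$, $Wg_{j+1}=g_{j+1}/\lambda$ and $W^Tp_j=p_j/\lambda$. The inverse form of (1.2) therefore becomes
$$H_{j+1}=W^T\widehat H_jW+\frac{p_jp_j^T}{y_j^Tp_j}=W^TE_jW.$$

The number $v^T\widehat H_{j+1}v$ is the minimum of the quadratic form $H_{j+1}$ on the line $v+\mathbb Rg_{j+1}$. Since $W$ maps this line onto itself, $\widehat H_{j+1}\preceq E_j$. The same holds at all earlier iterations, so $\|E_j\|$ is at most the parenthesis in (4.5).

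The formula for $H_{j+1}$ also gives
$$Q_{j+1}=\frac{g_{j+1}^TE_jg_{j+1}}{\lambda^2},\qquad D_{j+1}=D_j-\frac{E_jg_{j+1}}{\lambda Q_{j+1}}.$$
Now use $\|E_jg_{j+1}\|^2\le\|E_j\|\,g_{j+1}^TE_jg_{j+1}$. □

**Theorem 4.4** Let $n\ge1$, $f\in\mathcal F_n(1,2)$, $\alpha>0$ and $\beta>0$. Then CPBFGS with arbitrary Wolfe steps converges locally on $f$. For each $B_0$, runs starting close enough to $0$ are ordinary BFGS runs, and they stop at $0$ or converge R-linearly.

**Proof** Consider ordinary BFGS iterations with Wolfe steps $p_0,\dots,p_k$, starting in a small sublevel set. We show that the last step passes all tests of Algorithm 1, with the sublevel set independent of $k$. Induction then identifies each CPBFGS run with an ordinary run.

Put $r_j=\sqrt{f(x_j)}$, which is nonincreasing. Quadratic growth, convexity and Lipschitz continuity give the first two estimates below, and (4.1) gives the third:

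$$C^{-1}r_j\le\|g_j\|\le Cr_j,\qquad\|p_j\|\le Cr_j,\qquad\|y_j\|^2\le C\min\{\delta_j,\ y_j^Tp_j\}.\tag{4.6}$$

We first use Powell's trace and determinant argument [2]. For $k\ge1$, taking traces in (1.2) yields

$$\operatorname{tr}B_k+\sum_{j<k}\frac{\|g_j\|^2}{Q_j}=\operatorname{tr}B_0+\sum_{j<k}\frac{\|y_j\|^2}{y_j^Tp_j}\le Ck.\tag{4.7}$$

Moreover,
$$\frac{\det B_{j+1}}{\det B_j}=\frac{y_j^Tp_j\,Q_j}{\delta_j^2}\ge(1-\zeta_2)\frac{Q_j}{\delta_j}.$$
By (4.7) and the arithmetic–geometric mean inequality, both $\prod_{j<k}Q_j/\delta_j$ and $\prod_{j<k}\|g_j\|^2/Q_j$ are at most $C^k$. Applying that inequality again, with (4.6), gives $\sum_{j<k}\delta_j/f(x_j)\ge k/C$. The first condition in (1.3) now implies

$$r_k\le r_0\exp(-k/C).\tag{4.8}$$

Next let $u_j=r_j\|D_j\|$ and $U_k=\max\{1,u_0,\dots,u_k\}$. Then $u_0\le C$, and (4.6) gives
$$\frac{\|p_j\|^2}{\delta_j}\le Cu_j,\qquad y_j^Tp_j\,\|D_j\|^2\le C\frac{\|p_j\|^3}{\delta_j^{3/2}}\le Cu_j^{3/2}.$$
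By (4.6) and (4.7), $Q_{j+1}\ge r_{j+1}^2/(C(j+1))$. Lemma 4.3 thus yields
$$u_{j+1}\le u_j+C(j+1)U_j^{3/4}.$$
Summing gives $U_k\le C(k+1)^2U_k^{3/4}$, and hence $U_k\le C(k+1)^8$. Together with (4.8), this shows that
$$\frac1{T_k}=\frac{\|p_k\|^2\|g_k\|^\alpha}{\delta_k}\le C(k+1)^8\exp(-k/C)\,r_0^\alpha\le Cr_0^\alpha.$$

For small $r_0$ we therefore have $T_k\ge\max\{\rho,(1-\zeta_2)^{-1}\}$. The step is not projected, and
$$\|y_k\|\ge(1-\zeta_2)\delta_k/\|p_k\|\ge\|p_k\|\|g_k\|^\alpha.$$
The upper test in (2.2) also holds for small $r_0$, because $g$ is Lipschitz near $0$ and $\beta>0$. The rate follows from (4.8) and quadratic growth. □

## 5 Conclusions

Without the descent condition (1.4), continuity of the gradient does not ensure even local convergence of CPBFGS on convex problems. With the update cutoff of [1] and $n\ge2$, local convergence on $\mathcal F_n(\nu,q)$ requires
$$\alpha\ge1+\frac1\nu-\frac2{q-1}.$$
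Strict inequality is sufficient for exact searches in the plane. Under quadratic growth, a Lipschitz gradient makes every $\alpha>0$ locally convergent in every dimension, whereas for $n\ge2$ no $\alpha$ covers all continuous gradients. We have not decided the case $\alpha=\alpha^*$. Apart from $(\nu,q)=(1,2)$, we do not claim that the bound is sharp for inexact searches or for $n\ge3$.
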